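# AN ELEMENTARY CONVERGENCE PROOF FOR MOSAICS OF LINEAR PROGRAMS IN GENERALIZED SEMI-INFINITE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

Pickl and Weber approximate a generalized semi-infinite problem with $C^1$ data by *mosaics*, that is, by finite families of linear programs on small overlapping cells. They assume bounded index sets satisfying the linear independence constraint qualification, the extended Mangasarian–Fromovitz condition, and a compact polyhedral region transversal to the feasible set. Their theorem provides mosaics whose minimizers have a subsequence converging to a global minimizer on that region. We prove it under the same assumptions, with and without their convexity hypothesis, using only compactness and elementary calculus. The topological stability theory behind the original proof is replaced by one scalar estimate and one Newton step.

## 1. Introduction

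Problems with infinitely many constraints, indexed by a set that moves with the decision variable, occur in robotics, optimal control and reverse Chebyshev approximation (see [6]). They have the form

$$
\mathcal P:\qquad \text{Minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x,y)\ge 0\ \ (y\in Y(x)),
$$

where $x\in\mathbb R^n$ and

$$Y(x):=\{y\in\mathbb R^q\mid u(x,y)=0,\ v(x,y)\ge0\}.$$

The functions $f,g$ are real-valued, $h,u,v$ have $m,r,s$ components, and all are of class $C^1$.

Pickl and Weber [6, Theorem 3.1] proved that suitable local linearizations of $\mathcal P$ yield a global minimizer in the limit. Their argument has two perturbation stages, from $\mathcal P$ to finite nonlinear problems and from these to linear ones. It carries a constraint qualification from one stage to the next, and it invokes stability theorems for feasible sets in the Whitney $C^1$-topology [3, 5, 11]. We know of no other proof. Related convergence results for discretizations, which keep the constraints nonlinear, are due to Reemtsen [7] and Still [9].

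We compare the linear programs with $\mathcal P$ directly. All inequality constraints are collected in one continuous function, of which only the *values* need to be approximated. A strictly feasible point then satisfies the inequalities of every sufficiently fine mosaic, and one Newton step makes it satisfy the linearized equations. Since strictly feasible points are dense in the feasible set, convergence follows.

The mosaics are those of [6], and the charts below come from Weber [10]. Lemma 2.1 is a case of Berge's maximum theorem [1], Lemma 2.2 uses a mean value argument in the manner of Danskin [2], and Lemma 2.3 goes back to Hillestad and Jacobsen [4]. Passing from convergence of sets to convergence of minimizers is standard [8, Chapters 4 and 7]. We prove all these facts in the form needed.

We now state the assumptions. Distances refer to the maximum norm. Let $U^0\subset\mathbb R^n$ be a bounded open set containing a feasible point. Its closure $U$ is to have a piecewise linear boundary: near each boundary point, $U$ is described by finitely many affine inequalities. We put $H:=\{x\mid h(x)=0\}$ and denote by $M$ the set of feasible points in $U$.

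**ASSUMPTION A (Boundedness).** *The set $\bigcup_{x\in U}Y(x)$ is bounded.*

Thus the graph $\Gamma:=\{(x,y)\mid x\in U,\ y\in Y(x)\}$ is compact.

**ASSUMPTION B (LICQ).** *At each point of $\Gamma$, the $y$-gradients of the active constraints $u_k$, $v_\ell$ are linearly independent.*

Equality constraints always count as active. The next assumption is optional.

**ASSUMPTION C (Affine linearity and convexity).** *Each $u_k(x,\cdot)$ is affine, and each $v_\ell(x,\cdot)$ is convex.*

A **chart** at $(\bar x,\bar y)\in\Gamma$ is a $C^1$-diffeomorphism $(x,z)\mapsto(x,\psi(x,z))$ between neighbourhoods of $(\bar x,\bar z)$ and $(\bar x,\bar y)$, with $\psi(\bar x,\bar z)=\bar y$, such that

$$\psi(x,z)\in Y(x)\iff z\in Z \tag{1.1}$$

for a set $Z$ independent of $x$. LICQ at $(\bar x,\bar y)$ provides a chart. Indeed, take the active constraint functions as components of $z$, complete them to $q$ coordinates by linear functions of $y$, and apply the inverse function theorem. We write $g^0(x,z):=g(x,\psi(x,z))$. An index $\bar y\in Y(\bar x)$ is *active* if $g(\bar x,\bar y)=0$.

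**ASSUMPTION D (EMFCQ).** *At each $\bar x\in M$, the matrix $Dh(\bar x)$ has rank $m$, and there is a vector $\zeta\in\ker Dh(\bar x)$ such that every active index $\bar y$ has a chart with*

$$D_xg^0(\bar x,\bar z)\,\zeta>0. \tag{1.2}$$

Finally, $\partial U$ is to be **transversal** to the feasible set. We only need that, for $\bar x\in M\cap\partial U$, the vector $\zeta$ can be chosen with

$$\eta^T\zeta>0\quad\text{for the inner normals $\eta$ of all facets of $U$ through }\bar x. \tag{1.3}$$

In the configuration of [6], the faces of $U$ meet $H$ transversally and $\zeta$ is tangent to them. Some $\xi\in\ker Dh(\bar x)$ then has $\eta^T\xi>0$ for all these $\eta$. Replacing $\zeta$ by $\zeta+\tau\xi$ with small $\tau>0$ gives (1.3), and it preserves (1.2) because the active indices form a compact set.

## 2. The mosaics and their analytical background

Throughout this section, Assumptions A, B, D and condition (1.3) hold. Part 1 concerns $\mathcal P$ alone. Part 2 defines the mosaics, and Part 3 constructs them.

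### 2.1. Part 1.a: Collecting the inequality constraints

For $x\in U$ let

$$G(x):=\min\big(\{1\}\cup\{g(x,y)\mid y\in Y(x)\}\big).$$

The entry $1$ allows for empty index sets. We have $M=\{x\in H\cap U\mid G(x)\ge0\}$.

**LEMMA 2.1.** *The function $G$ is continuous on $U$. In particular, $M$ is compact.*

**Proof.** For $a<1$, the set $\{G\le a\}$ is the projection of the compact set $\Gamma\cap\{g\le a\}$. Hence $G$ is lower semicontinuous. Upper semicontinuity at $\bar x$ is clear if $G(\bar x)=1$. Otherwise $G(\bar x)=g(\bar x,\bar y)$ for some $\bar y\in Y(\bar x)$, and a chart gives $G(x)\le g^0(x,\bar z)\to G(\bar x)$ as $x\to\bar x$. ∎

### 2.2. Part 1.b: Strictly feasible points

Let $M^+:=\{x\in H\cap\operatorname{int}U\mid G(x)>0\}$. This set is open in $H$.

**LEMMA 2.2.** *For each $\bar x\in M$ there is a $C^1$-curve $x(t)$ in $H$ with $x(0)=\bar x$ and $x(t)\in M^+$ for small $t>0$. If $\bar x\notin M^+$, then also $x(-t)\notin M$ for small $t>0$.*

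**Proof.** The implicit function theorem gives a curve in $H$ with $x(0)=\bar x$ and $x'(0)=\zeta$. By (1.3), $x(t)\in\operatorname{int}U$ for small $t>0$.

Suppose that $g(x(t_k),y_k)\le0$ with $t_k\downarrow0$ and $y_k\in Y(x(t_k))$. Along a subsequence, $y_k\to\bar y\in Y(\bar x)$, and $\bar y$ is active because $\bar x$ is feasible. In a chart satisfying (1.2) we have $y_k=\psi(x(t_k),z_k)$ with $z_k\in Z$ and $z_k\to\bar z$. By (1.1), $\psi(\bar x,z_k)\in Y(\bar x)$, so $g^0(\bar x,z_k)\ge0$. The mean value theorem now gives the contradiction

$$0\ \ge\ \frac{g^0(x(t_k),z_k)-g^0(\bar x,z_k)}{t_k}\ \longrightarrow\ D_xg^0(\bar x,\bar z)\,\zeta\ >\ 0.$$

If $\bar x\notin M^+$, then $\bar x\in\partial U$ or some index is active. For small $t>0$, the first case gives $x(-t)\notin U$ by (1.3), and the second gives $g^0(x(-t),\bar z)<0$ by (1.2). ∎

Consequently, $M^+$ is dense in $M$, and the boundary $\partial_HM$ of $M$ relative to $H$ equals $M\setminus M^+$.

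### 2.3. Part 2: The linear subproblems

A **cell** is a full-dimensional polytope with a marked interior point, its centre. Let $S\subset\mathbb R^n$ and $T\subset\mathbb R^q$ be cells with centres $c$ and $b$. As in [6], the construction has two versions:

- In the **exact version**, which requires Assumption C, we put $Y_T(x):=Y(x)\cap T$.
- In the **linearized version**, which does not require it, $Y_T(x)$ is defined in the same way after replacing $u,v$ by their first order Taylor polynomials at $(c,b)$.

The facet inequalities of $T$ count among the constraints of $Y_T(x)$. We call $T$ **regular at $x$** if $Y(x)\cap T$ and $Y_T(x)$ are nonempty and LICQ holds throughout $Y_T(x)$. The extreme points of the convex hull of $Y_T(c)$ are called the **vertices** of $Y_T(c)$.

**LEMMA 2.3.** *If $T$ is regular at $c$, then $Y_T(c)$ has a finite, nonempty set of vertices. At each of them the active constraints form a system $F=0$ of $q$ equations with $D_yF$ invertible.*

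**Proof.** As $Y_T(c)$ is compact and nonempty, vertices exist and belong to it. Suppose that fewer than $q$ constraints are active at $y\in Y_T(c)$, and take $d\ne0$ orthogonal to their gradients. In both versions the equations are affine in $y$, while the inequality functions are convex in $y$ and so lie above their tangents. Hence $y\pm td\in Y_T(c)$ for small $t$, and $y$ is not a vertex.

By LICQ, each vertex therefore has exactly $q$ active constraints, with $D_yF$ invertible. For each choice of $q$ constraints, their common zeros in $Y_T(c)$ are isolated and form a compact set, so they are finite in number. ∎

To each vertex $y$ we attach the affine function

$$
\gamma(x):=g(c,y)+\big(D_xg-D_yg\,(D_yF)^{-1}D_xF\big)(c,y)\,(x-c). \tag{2.1}
$$

These are the constraints (2.10d), (2.11) of [6].

**DEFINITION 2.4.** *Let $0<\varepsilon\le1$ and $\theta>0$. An **$(\varepsilon,\theta)$-mosaic** consists of finitely many cells $S_\alpha\subset\mathbb R^n$ meeting $U$, with centres $c_\alpha$, and a finite, possibly empty family $\mathcal T_\alpha$ of cells in $\mathbb R^q$ for each $\alpha$. All cells have diameter at most $\varepsilon$, and the following conditions hold.*

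**M1** *(Overlap). Each $x\in U$ lies in some $S_\alpha$ at distance at least $\theta\operatorname{diam}S_\alpha$ from $\partial S_\alpha$.*

**M2** *(Covering). For $x\in S_\alpha\cap U$, the interiors of the cells $T\in\mathcal T_\alpha$ cover $Y(x)$, and each of these cells is regular at $x$ and at $c_\alpha$.*

**M3** *(Fineness). Each function (2.1) belonging to $S_\alpha$ and $T\in\mathcal T_\alpha$ satisfies $|\gamma(x)-g(x,y)|\le\varepsilon$ for all $(x,y)\in S_\alpha\times T$.*

Let $f_\alpha,h_\alpha$ be the first order Taylor polynomials of $f,h$ at $c_\alpha$. Let $G_\alpha$ be the pointwise minimum of $1$ and all functions (2.1) belonging to $S_\alpha$. The subproblems are

$$\text{Minimize } f_\alpha\quad\text{on}\quad M_\alpha:=\{x\in S_\alpha\cap U\mid h_\alpha(x)=0,\ G_\alpha(x)\ge0\}.$$

Each is a linear program if $U$ is a polytope, and splits into finitely many linear programs otherwise. A **global minimizer of the mosaic** is a solution of a subproblem with the least optimal value.

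**LEMMA 2.5.** *There is a constant $K\ge1$, independent of the mosaic, such that*

$$|f_\alpha-f|,\quad\|h_\alpha-h\|,\quad|G_\alpha-G|\ \le\ K\varepsilon\qquad\text{on }S_\alpha\cap U. \tag{2.2}$$

**Proof.** The first two bounds hold because $Df$ and $Dh$ are bounded within distance $1$ of $U$. Let $x\in S_\alpha\cap U$. Every $\gamma$ belongs to a cell $T$ containing some $y\in Y(x)$, so M3 gives $\gamma(x)\ge g(x,y)-\varepsilon\ge G(x)-\varepsilon$. Conversely, every $y\in Y(x)$ lies in a cell $T$, which supplies at least one $\gamma$. Hence $g(x,y)\ge\gamma(x)-\varepsilon\ge G_\alpha(x)-\varepsilon$. Taking minima proves the third bound. ∎

### 2.4. Part 3: Existence of mosaics

We choose the $y$-cells first. This fixes the slopes in (2.1), and the $x$-cell can then be made small in comparison.

**LEMMA 2.6.** *In either version, an $(\varepsilon,\frac14)$-mosaic exists for every $\varepsilon\in(0,1]$.*

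**Proof.** *The $y$-cells.* Fix $(c,b)\in\Gamma$, and let $a_1,\dots,a_p$ be the $y$-gradients of the constraints active there. Choose $w\in(0,\infty)^q$ so that every solvable subsystem of

$$a_k^Tz=0\ \ (k\le p),\qquad z_i=w_i,\quad z_i=-w_i\ \ (i\le q) \tag{2.3}$$

has linearly independent rows. To see that this is possible, note that a solvable subsystem uses each $i$ at most once. By LICQ, a dependence among its rows involves a unit vector, so it forces a nontrivial linear relation among the $w_i$. Thus $w$ need only avoid finitely many hyperplanes, and it may be taken arbitrarily close to $(1,\dots,1)$.

Put $T_\rho:=b+\rho\prod_i[-w_i,w_i]$. We claim that LICQ holds throughout $Y_{T_\rho}(c)$ for small $\rho>0$. Otherwise it fails at points $y_\rho$ along a sequence $\rho\downarrow0$. We may assume that the same constraints are active at all $y_\rho$ and that $(y_\rho-b)/\rho\to z$. By differentiability, $z$ solves the corresponding subsystem of (2.3). Its rows are independent, yet they are the limits of the dependent active gradients at $y_\rho$. This contradiction proves the claim.

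Such a cell $T_\rho$ is regular at all $x$ near $c$. Indeed, LICQ persists by continuity and compactness of $T_\rho$. Points of $Y(x)$ and $Y_{T_\rho}(x)$ near $b$ are given by $\psi(x,\bar z)$, for charts at $(c,b)$ of the original and, if needed, the linearized constraints.

*The $x$-cells.* Fix $c\in U$. Cover the compact set $Y(c)$ by the interiors of finitely many such cells $T$, each of diameter at most $\varepsilon$ and with $g(c,\cdot)$ varying by at most $\varepsilon/2$ on it. By (2.1), the inequality in M3 holds at $x=c$ with $\varepsilon/2$. Since $\Gamma$ is compact, the same interiors cover $Y(x)$ for all $x\in U$ near $c$. Hence M2 and M3 hold on a sufficiently small cube centred at $c$, of diameter at most $\varepsilon$.

As $c$ ranges over $U$, the concentric open cubes of half the radius cover $U$. A finite subcover selects cubes satisfying M1 with $\theta=\frac14$. ∎

### 2.5. On the conditions for the cells

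Definition 2.4 makes precise the requirements that [6] describes in words. Condition M1 is the overlap in a fixed proportion from Subsection 2.4 there, and M2 comes from Subsections 2.1, 2.2 and 2.5.

Condition M3 expresses the fineness required in Subsection 2.3 of [6]. There $S$ is so small that $\gamma(x)$ is uniformly close to the linearization of $g$ evaluated at $(x,y(x))$, where $y(x)\in T$ is the continued vertex. That quantity differs from every value of $g$ on $S\times T$ by $O(\operatorname{diam}S+\operatorname{diam}T)$.

In [6] the cells are moreover obtained by successive subdivision, and the $x$-cells are perturbed to be transversal to $M$. Neither property affects the form of the linear programs, and Lemma 2.6 does not arrange them. The following theorem holds with or without them.

## 3. On the convergence of the mosaics

### 3.1. Statement and proof of the theorem

For closed sets $Q^\nu,Q\subseteq U$ we write $Q^\nu\to Q$ if two conditions hold: every limit of points $x^\nu\in Q^\nu$ along a subsequence lies in $Q$, and $\operatorname{dist}(x,Q^\nu)\to0$ for every $x\in Q$. For nonempty $Q$ this is Hausdorff convergence, since $U$ is compact.

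For a sequence of mosaics, put

$$M^\nu:=\bigcup_\alpha M^\nu_\alpha,\qquad N^\nu:=\bigcup_\alpha\{x\in H\cap S^\nu_\alpha\cap U\mid G^\nu_\alpha(x)\ge0\}.$$

Topological approximation in [6] concerns the feasible sets and their boundaries relative to $H$. As $M^\nu$ need not lie in $H$, we take the relative boundary of $N^\nu$, the part of $H$ cut out by the inequalities of the mosaic. If $h$ is affine or absent, then $N^\nu=M^\nu$.

Theorem 3.1 of [6] ends with an informal warning that convergence may be slower without Assumption C. Part (c) gives it a precise form.

**THEOREM 3.1 (Convergence theorem of Pickl and Weber).** *Let $U^0$ be a bounded open set with piecewise linear boundary that contains a feasible point. Let Assumptions A, B, D and the transversality condition (1.3) hold. Use the exact version under Assumption C, or the linearized version with or without it.*

*Then there is a sequence of $(\varepsilon_\nu,\theta)$-mosaics with fixed $\theta>0$ and $\varepsilon_\nu\to0$. Every such sequence satisfies (a) and (b).*

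*(a) $M^\nu\to M$ and $\partial_HN^\nu\to\partial_HM$.*

*(b) After omitting finitely many terms, all mosaics have global minimizers. Every sequence $(\hat x^\nu)$ of these has a convergent subsequence, and each of its cluster points is a global minimizer of $\mathcal P$ restricted to $U$.*

*(c) The linearized version can be slower. There is a problem that the exact version solves at every step, but that the linearized version, for suitable mosaics and a description of the same index sets violating Assumption C, solves at no step.*

**Proof.** The mosaics exist by Lemma 2.6.

*Step 1: Limits are feasible.* Let $x^\nu\in M^\nu$ converge to $x$ along a subsequence. By (2.2), $\|h(x^\nu)\|\le K\varepsilon_\nu$ and $G(x^\nu)\ge-K\varepsilon_\nu$. Lemma 2.1 gives $x\in M$.

*Step 2: Feasible points are limits.* Let $x\in M^+$. For each $\nu$ choose a cell $S^\nu_\alpha$ for $x$ as in M1, with centre $c^\nu$ and diameter $d_\nu$. Since $h(x)=0$ and $Dh$ is continuous,

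$$h^\nu_\alpha(x)=h(c^\nu)+Dh(c^\nu)(x-c^\nu)-h(x)=o(d_\nu).$$

As $Dh(x)$ has rank $m$ and $c^\nu\to x$, the matrices $Dh(c^\nu)$ have uniformly bounded right inverses $R_\nu$ for large $\nu$. Take the Newton step

$$p^\nu:=x-R_\nu\,h^\nu_\alpha(x),$$

with $p^\nu:=x$ if $m=0$. Then $h^\nu_\alpha(p^\nu)=0$ and $\|p^\nu-x\|=o(d_\nu)$. For large $\nu$, condition M1 and $x\in\operatorname{int}U$ give $p^\nu\in S^\nu_\alpha\cap U$, and

$$G^\nu_\alpha(p^\nu)\ \ge\ G(p^\nu)-K\varepsilon_\nu\ \longrightarrow\ G(x)>0.$$

Thus $p^\nu\in M^\nu$ eventually, and $\operatorname{dist}(x,M^\nu)\to0$. Since $M^+$ is dense in $M$, this limit holds for every $x\in M$. Together with Step 1, we obtain $M^\nu\to M$.

*Step 3: Minimizers.* Let $x^*$ minimize $f$ on the nonempty compact set $M$. By Step 2 there are points $p^\nu\in M^\nu$, for large $\nu$, with $p^\nu\to x^*$. The sets $M^\nu_\alpha$ are compact, so these mosaics have global minimizers $\hat x^\nu$. Their optimality and (2.2) give

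$$f(\hat x^\nu)\le f(p^\nu)+2K\varepsilon_\nu.$$

The sequence $(\hat x^\nu)$ lies in the compact set $U$, so it has a convergent subsequence. Each cluster point $\hat x$ lies in $M$ by Step 1 and satisfies $f(\hat x)\le f(x^*)$. This proves (b).

*Step 4: Boundaries.* By M1 and (2.2),

$$\{x\in H\cap U\mid G(x)\ge K\varepsilon_\nu\}\ \subseteq\ N^\nu\ \subseteq\ \{x\in H\cap U\mid G(x)\ge-K\varepsilon_\nu\}. \tag{3.1}$$

Hence a limit of points of $\partial_HN^\nu$ lies in $M$. It does not lie in $M^+$, because each point of $M^+$ has a fixed neighbourhood in $H$ that is contained in $N^\nu$ for large $\nu$. So it lies in $\partial_HM$.

Conversely, let $\bar x\in\partial_HM$, take the curve of Lemma 2.2, and fix a small $t>0$. By (3.1), $x(t)\in N^\nu$ and $x(-t)\notin N^\nu$ for large $\nu$. The arc between these points therefore meets $\partial_HN^\nu$. As $t$ is arbitrarily small, $\operatorname{dist}(\bar x,\partial_HN^\nu)\to0$. This completes (a).

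*Step 5: The example.* Take $n=q=1$, no equality constraints, $U=[0,2]$, $f(x)=x$, $g(x,y)=x-y$ and $Y(x)=[-1,1]$. The minimizer is $1$, and a vertex $y$ contributes the constraint $x\ge y$. Both descriptions of $Y(x)$ below satisfy A, B, D and (1.3).

With $v=(1-y,\,1+y)$, Assumption C holds. The largest vertex in every subproblem is $1$, so every mosaic has the minimizer $1$.

With $v=1-y^2$, Assumption C fails. Let $\rho=1/(\nu+2)$ and $\varepsilon_\nu=2\rho$. Use any $x$-cells of diameter at most $2\rho$ satisfying M1, and the $y$-intervals of radius $\rho$ centred at $\pm\frac\rho2,\pm\frac{3\rho}2,\dots,\pm(1-\frac\rho2)$. At a centre $b>0$ the linearized constraint reads

$$y\le1+\frac{(1-b)^2}{2b}.$$

It is active only in the outermost interval, at an interior point, and the case $b<0$ is symmetric. So M2 holds, and M3 follows from $\operatorname{diam}T=2\rho$. The largest vertex, and hence the minimizer of the mosaic, is $1+\rho^2/(8-4\rho)>1$. This proves (c). ∎

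### 3.2. Conclusion

Under the assumptions of [6], the convergence of mosaics follows from three facts: the function $G$ is continuous and uniformly approximated, strictly feasible points are dense, and the overlap of the cells absorbs a Newton correction. The approximating problems need no constraint qualification, and the slopes of their inequality constraints need not converge. Assumption C enters only in Lemma 2.3, to make the exact version well defined, so one argument covers both versions.
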